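\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\FR}{{\cal F}}
\newcommand{\GR}{{\cal G}}
\newcommand{\MR}{{\cal M}}
\newcommand{\OR}{{\cal O}}
\newcommand{\PR}{{\cal P}}
\newcommand{\SR}{{\cal S}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Remarks}[Theorem]{Remarks}

\begin{document}

\title{Imposing a belief on a player who does not observe a Brownian motion.}
\author{Claude}
\date{Autonomous unpublished manuscript}
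\maketitle

\begin{abstract}
In the zero-sum game of Gensbittel and Rainer, one player observes a Brownian motion in $\R^d$ and controls the belief of the other. We ask which closed, translation invariant sets of beliefs he can reach, and how fast. From a sub-Gaussian initial law, such a set can be reached if and only if it contains a sub-Gaussian law, and we compute the optimal exponential rate for the tail of the hitting time. From a Dirac mass, this rate is $\frac12\inf(|\re z|+|\im z|)^2$, where $z$ runs over the common complex zeros of the Laplace transforms of the sub-Gaussian laws in the set. When the laws in the set are uniformly sub-Gaussian around their means, we deduce the growth exponent of the value for a class of games with exponentially weighted cost.
\end{abstract}

\noindent{\bf A.M.S. classification:} 91A05, 91A23, 60G40, 60E10

\section{Introduction.}

We consider the zero-sum game introduced by Gensbittel and Rainer \cite{GR}. Player 1 observes a Brownian motion $(B_t)$ in $\R^d$ with initial law $m$, and pays to player 2 a running cost which depends on it. Player 2 sees nothing but the actions, so that her belief $M_t$ about $B_t$ is controlled by her opponent. It is proved in \cite{GR} that, under Isaacs' condition, the value with horizon $T$ converges, as the stages become short, to
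\begin{equation}\label{value}
V_T(m)=\inf_{M\in\MR(m)}\E\left[\int_0^TH(t,M_t)dt\right].
\end{equation}
Here $H(t,\mu)$ is the value of the one-shot game whose state has law $\mu$ and is observed by nobody. With $(P_t)$ the heat semigroup, $\MR(m)$ is the set of measure-valued processes such that
\[ \E[M_0]=m,\qquad \E[M_t\,|\,\FR^M_s]=P_{t-s}M_s\quad\text{for } s\le t.\]

Player 1 would like to bring the belief to the set where $H$ is smallest, and to hold it there. No single belief can be held, because $\E[M_t]=P_tm$ spreads out. But a \emph{shape} can: if he discloses the increments of $B$, the belief is merely translated. The natural targets are therefore the closed, translation invariant sets $\SR$ of probability measures. Our question is the following: \emph{which targets can player 1 reach with probability one, and how fast?} For a constant state, the splitting lemma of Aumann and Maschler \cite{AM} settles it: the initial law must be a mixture of elements of $\SR$, and waiting is useless. For a Brownian state the answer is quite different.

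Our main result is that, for a sub-Gaussian $m$, the target can be reached if and only if it contains a sub-Gaussian law, and that the hitting time $\tau$ then satisfies
\begin{equation}\label{rateintro}
\inf_{M\in\MR(m)}\ \limsup_{t\to\infty}\frac1t\log\P(\tau>t)=-\frac{R^2}2
\end{equation}
for an explicit $R\in(0,\infty]$. The infimum is attained when $R$ is finite. For $m=\delta_0$,
\begin{equation}\label{Rintro}
R=\inf\Big\{|\re z|+|\im z|\ :\ z\in\C^d,\ \int e^{z\cdot x}\rho(dx)=0\text{ for all sub-Gaussian }\rho\in\SR\Big\}.
\end{equation}
For a general sub-Gaussian $m$, one discards the zeros which are cancelled by the Laplace transform of $m$, taking multiplicities into account.

For instance, starting from $\delta_0$, player 1 can leave his opponent hesitating between two points at distance one, with odds $e^v$, at the optimal rate $\frac12(\pi+|v|)^2$. The obvious strategy only gives $\frac12(\pi^2+v^2)$. In dimension $d\geq2$, he can make the belief uniform on a congruent copy of a given compact set of positive volume at an arbitrarily large rate if and only if this set has the Pompeiu property. This is possible for a square, and impossible for a disc.

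A second result concerns the value. Suppose moreover that the laws in $\SR$ are uniformly sub-Gaussian around their means, and that $H(t,\mu)=e^{\theta t}G(\mu)$, where $G$ is bounded, vanishes on $\SR$ and obeys a linear lower bound away from $\SR$ (assumption (A2) below). Then $V_T(m)$ stays bounded if $\theta<R^2/2$, and grows with the exact exponent $\theta-R^2/2$ if $\theta>R^2/2$.

\medskip
The control of beliefs about a moving state has been studied for finite Markov chains by Cardaliaguet-Rainer-Rosenberg-Vieille \cite{CRRV} and, with two states, by Ashkenazi-Golan, Rainer and Solan \cite{ARS}. A\"\i d-Bonesini-Callegaro-Campi \cite{ABCC} treat linear Gaussian models. In \cite{GR}, the value is characterized by a Hamilton-Jacobi equation on a fixed time interval.

The closest earlier work that we know of concerns the case where no translation is allowed. If a stopping time $\sigma$ is independent of $B_\sigma$, announcing $\sigma$ imposes the law of $B_\sigma$ as a belief. This is the principle of strong stationary times (see Diaconis-Fill \cite{DF}), and Pitman's theorem \cite{Pitman} provides such a time for uniform laws on centered intervals. De Meyer-Roynette-Vallois-Yor \cite{DRVY} study these times on the line. They give families of examples and prove that $\sigma$ is constant if it has all exponential moments. In their setting, Wald's identity severely restricts the possible laws. We show that, once a location is announced together with the time, every sub-Gaussian law is possible, in every dimension. Formula \eqref{rateintro} is a sharp quantitative counterpart of their rigidity theorem, valid also for families of laws.

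Several classical ideas enter the proof. The lower bound is H\"older's inequality for exponential functions. For the upper bound, we write a B\'ezout identity by means of the Oka-Cartan theory, and we obtain the positivity of some Fourier integrals by moving the contour, as in Linnik-Ostrovskii \cite{LO}. The passage from supersolutions of the heat equation to stopping rules is in the spirit of Rost \cite{Rost}. The main difficulty is that our Fourier integrals are known to be positive only inside a space-time cone, and must be continued outside of it without using more mass than the Brownian motion provides.

Some questions are left open. We do not compute the minimal value of $\E[\tau]$. When $R=\infty$, our strategy depends on the prescribed rate, and we do not characterize the targets which can be reached in bounded time.

\medskip
Section \ref{setting} contains the notations and the general definition of $R$. Formula \eqref{rateintro} is proved and illustrated in Section \ref{rate}. Section \ref{game} deals with the value function.

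\section{Setting: notations and preliminary facts.}\label{setting}

\subsection{Sub-Gaussian laws and the heat flow}

Let $\PR_p$ be the set of probability measures on $\R^d$ with a finite $p$th moment. We endow $\PR_1$ with the Wasserstein distance $d_1$. We write $\mu(\varphi)=\int\varphi\,d\mu$, and $\bar\mu$ for the mean of $\mu$. Let $g_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/2t}$ and $P_t\mu=g_t*\mu$, with $P_0\mu=\mu$. Absolutely continuous measures are identified with their densities.

For $z,z'\in\C^d$ we set $z\cdot z'=\sum_jz_jz'_j$, without conjugation, and
\[ \|z\|=|\re z|+|\im z|,\qquad \Omega_r=\{z\in\C^d:\|z\|<r\},\]
where $|\cdot|$ is the Euclidean norm. The sets $\Omega_r$ are convex.

A law $\mu$ is \emph{sub-Gaussian} if $\int e^{c|x|^2}\mu(dx)<\infty$ for some $c>0$. We denote by $\GR$ the set of these laws. It is stable under translations and under $P_t$. For $\mu\in\GR$, the Laplace transform
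\[ L_\mu(z)=\int e^{z\cdot x}\mu(dx)\]
is an entire function. If moreover $\mu$ is centered, it is classical that, for some $\sigma>0$,
\begin{equation}\label{subg}
1\le L_\mu(y)\le e^{\sigma^2|y|^2/2},\qquad y\in\R^d.
\end{equation}

\begin{Lemma}\label{tails}
Let $m\in\GR$, $n\ge0$, $0\le\alpha\le r$ and $\phi(x)=(1+|x|)^ne^{\alpha|x|}$. As $t\to\infty$,
\[ \int\phi\,dP_tm\le e^{(\alpha^2/2+o(1))t}\qquad\text{and}\qquad\int_{|x|>rt}\phi\,dP_tm\le e^{(\alpha r-r^2/2+o(1))t}.\]
\end{Lemma}

\begin{proof}
Since $\phi(x+y)\le\phi(x)\phi(y)$ and $m(\phi)<\infty$, the first estimate reduces to the case $m=\delta_0$, where it follows from an integration in polar coordinates. For the second one, use $e^{\alpha|x|}\le e^{(\alpha-r)rt}e^{r|x|}$ on $\{|x|>rt\}$, and apply the first one with $r$ in place of $\alpha$.
\end{proof}

\subsection{Belief processes and targets}

For $m\in\PR_2$, let $\MR(m)$ be the set of c\`adl\`ag processes $(M_t)_{t\ge0}$ in $(\PR_1,d_1)$ such that, for all bounded continuous $\varphi$ and all $s\le t$,
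\begin{equation}\label{mart}
\E[M_0(\varphi)]=m(\varphi),\qquad \E[M_t(\varphi)\,|\,\FR^M_s]=(P_{t-s}M_s)(\varphi).
\end{equation}
Here $\FR^M$ is the usual augmentation of the filtration of $M$. The restrictions of these processes to $[0,T]$ are exactly those considered in \cite{GR}. By \cite[Proposition 3.6]{GR}, player 1 can generate any of them along any time grid.

Condition \eqref{mart} says that the bounded c\`adl\`ag process $s\mapsto(P_{t-s}M_s)(\varphi)$ is a martingale on $[0,t]$. It is therefore enough to check it in some filtration to which $M$ is adapted.

A \emph{target} is a nonempty closed subset $\SR$ of $\PR_1$ such that $\rho*\delta_a\in\SR$ for all $\rho\in\SR$ and $a\in\R^d$. Given $M\in\MR(m)$, we set
\[ \tau=\inf\{t\ge0:M_t\in\SR\}.\]
This is a stopping time, and $M_\tau\in\SR$ on $\{\tau<\infty\}$.

\begin{Lemma}\label{stop}
For all $M\in\MR(m)$ and $t\geq0$, we have the equality of measures
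\begin{equation}\label{balance}
P_tm=\E[\ind_{\tau\le t}\,P_{t-\tau}M_\tau]+\E[\ind_{\tau>t}\,M_t].
\end{equation}
If $m\in\GR$, then $M_\tau\in\SR\cap\GR$ almost surely on $\{\tau<\infty\}$.
\end{Lemma}

\begin{proof}
Stopping the above martingales at $\tau\wedge t$ gives \eqref{balance}. If $m\in\GR$, choose $c>0$ such that $\varphi(x)=e^{c|x|^2}$ is $P_tm$-integrable. As $\varphi$ is convex, $M_\tau(\varphi)\le(P_{t-\tau}M_\tau)(\varphi)$ on $\{\tau\le t\}$, and the right hand side is almost surely finite by \eqref{balance}. It remains to let $t$ run over the integers.
\end{proof}

\subsection{Obstructions}

\begin{Definition}\label{defR}
Let $m\in\GR$ and let $\SR$ be a target which meets $\GR$. A point $z\in\C^d$ is an \emph{obstruction} if there is a complex polynomial $Q$ such that $\psi(x)=Q(x)e^{z\cdot x}$ satisfies
\[ m(\psi)\ne0\qquad\text{and}\qquad\rho(\psi)=0\ \text{ for all }\rho\in\SR\cap\GR.\]
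We set $R(m,\SR)=\inf\{\|z\|:z\text{ is an obstruction}\}$, with $\inf\emptyset=\infty$.
\end{Definition}

\begin{Remark}\label{zeros}{\rm
Suppose that $Q\neq0$ and that $\psi$ has integral zero against all translates of some $\rho\in\GR$. Then the polynomial $y\mapsto\int Q(x+y)e^{z\cdot x}\rho(dx)$ vanishes. Its homogeneous part of degree $\deg Q$ is that of $L_\rho(z)Q$, so that $L_\rho(z)=0$.

Thus every obstruction is a common zero of the $L_\rho$, $\rho\in\SR\cap\GR$. In particular $R(m,\SR)>0$. Conversely, taking $Q=1$, every common zero at which $L_m$ does not vanish is an obstruction. Hence $R(\delta_0,\SR)$ is given by \eqref{Rintro}.}
\end{Remark}

\section{The optimal rate}\label{rate}

Here is the main result of the paper.

\begin{Theorem}\label{main}
Let $m\in\GR$ and let $\SR$ be a target. If $\SR\cap\GR=\emptyset$, then $\tau=\infty$ almost surely for every $M\in\MR(m)$. Otherwise, the following holds with $R=R(m,\SR)\in(0,\infty]$.
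\begin{enumerate}
\item For every $M\in\MR(m)$,
\begin{equation}\label{lower}
\liminf_{t\to\infty}\frac1t\log\P(\tau>t)\ge-\frac{R^2}2.
\end{equation}
If $m=\delta_0$ and $R<\infty$, we even have $\P(\tau>t)\ge e^{-R^2t/2}$ for all $t\ge0$.
\item For every finite $r\in(0,R]$, there exists $M\in\MR(m)$ such that
\begin{equation}\label{upper}
\limsup_{t\to\infty}\frac1t\log\P(M_s\notin\SR\text{ for some }s\ge t)\le-\frac{r^2}2.
\end{equation}
\end{enumerate}
\end{Theorem}

The event in \eqref{upper} contains $\{\tau>t\}$, so that the theorem implies \eqref{rateintro}.

The next three subsections prepare the proof of point 2. There we assume that $\SR\cap\GR\ne\emptyset$ and we fix a finite $r\in(0,R]$. We also assume that $m$ is centered. This is no restriction, since translating $m$ and $M$ changes neither $R$ nor the event in \eqref{upper}.

\subsection{A B\'ezout identity with positive coefficients}

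Let $\OR_z$ be the ring of germs of holomorphic functions at $z$, and $\mathfrak n_z$ its maximal ideal. We recall three classical results. They are Krull's intersection theorem in the Noetherian local ring $\OR_z$, the Noether property of coherent sheaves \cite[Chapter 5]{GrR}, and a theorem of Cartan \cite[Section 7.2]{Hormander}.

\begin{Theorem}[Krull, Oka, Cartan]\label{cartan}
Let $\Omega\subset\C^d$ be open, bounded and convex.
\begin{itemize}
\item[(a)] Every ideal $I$ of $\OR_z$ satisfies $I=\bigcap_n(I+\mathfrak n_z^n)$.
\item[(b)] Every family of entire functions has a finite subfamily which, at each $z\in\Omega$, generates the same ideal of $\OR_z$ as the whole family.
\item[(c)] Let $f,f_1,\dots,f_k$ be holomorphic on $\Omega$. If, at each $z\in\Omega$, the germ of $f$ belongs to the ideal generated by those of the $f_j$, then $f=\sum_jG_jf_j$ with $G_j$ holomorphic on $\Omega$.
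\end{itemize}
\end{Theorem}

\begin{Lemma}\label{bezout}
There exist centered laws $\rho_1,\dots,\rho_k\in\SR\cap\GR$, a constant $c\in(0,1]$ and holomorphic functions $F_1,\dots,F_k$ on $\Omega_r$ such that $F_j(\bar z)=\overline{F_j(z)}$,
\[ L_m=\sum_{j=1}^kF_jL_{\rho_j}\ \text{ on }\Omega_r,\qquad\text{and}\qquad F_j(y)\ge c\ \text{ for all }y\in\R^d\text{ with }|y|<r.\]
\end{Lemma}

\begin{proof}
1) Let $z\in\Omega_r$, and let $I$ be the ideal of $\OR_z$ generated by the $L_\rho$, $\rho\in\SR\cap\GR$. Suppose that $L_m\notin I$. By (a), $L_m\notin I+\mathfrak n_z^n$ for some $n$. Hence some linear form on the finite dimensional space $\OR_z/\mathfrak n_z^n$ vanishes on $I$ but not at $L_m$. Such a form can be written $f\mapsto Q(\partial)f(z)$ for a polynomial $Q$. Since
\[ Q(\partial)L_\mu(z)=\int Q(x)e^{z\cdot x}\mu(dx),\qquad\mu\in\GR,\]
the point $z$ is an obstruction, which contradicts $\|z\|<R$.

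Thus $L_m\in I$ at every point of $\Omega_r$. By (b) and (c), $L_m=\sum_{j=1}^kG_jL_{\rho_j}$ on $\Omega_r$, with $\rho_j\in\SR\cap\GR$ and $G_j$ holomorphic. We may center the $\rho_j$, which multiplies the $G_j$ by exponentials. We may also replace $G_j(z)$ by $\frac12(G_j(z)+\overline{G_j(\bar z)})$, so that $G_j$ is real at real points.

2) For $\lambda\ge1$, set
\[ E=\exp\Big(-\lambda\big(1+\textstyle\sum_jG_j^2\big)\prod_jL_{\rho_j}\Big),\qquad F_j=EG_j+\dfrac{(1-E)L_m}{kL_{\rho_j}}.\]
The functions $F_j$ are holomorphic on $\Omega_r$, because $\zeta\mapsto(1-e^{-\zeta})/\zeta$ is entire. They have the required symmetry, and $\sum_jF_jL_{\rho_j}=EL_m+(1-E)L_m=L_m$. At real points, \eqref{subg} gives $0<E\le e^{-\lambda(1+G_j^2)}$, hence $E\le e^{-\lambda}$ and $E|G_j|\le e^{-\lambda}$. Therefore, at the real points of $\Omega_r$,
\[ F_j\ge(1-e^{-\lambda})\min_{|y|\le r}\frac{L_m(y)}{kL_{\rho_j}(y)}-e^{-\lambda},\]
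and the right hand side is positive for $\lambda$ large.
\end{proof}

\subsection{A saddle point estimate}

The following lemma explains the form of the norm $\|\cdot\|$.

\begin{Lemma}\label{saddle}
Let $0<s'<s$, let $F$ be holomorphic in a neighborhood of $\overline{\Omega}_s$, and set
\[ W(t,x)=(2\pi)^{-d}\int_{|\xi|\le s}F(i\xi)\,e^{-i\xi\cdot x-t|\xi|^2/2}d\xi.\]
Then $W(t,ty)/g_t(ty)\to F(y)$ as $t\to\infty$, uniformly for $y\in\R^d$ with $|y|\le s'$.
\end{Lemma}

\begin{proof}
Our estimates only involve the supremum and the modulus of continuity of $F$ on $\overline\Omega_s$. After a rotation of $\R^d$, we may thus assume that $y=|y|e_1$. Set
\[ \delta=s-|y|\ge s-s',\qquad\eta(\xi)=\min(|y|,s-|\xi|),\qquad z(\xi)=\eta(\xi)e_1+i\xi.\]
The function $\eta$ is $1$-Lipschitz and vanishes for $|\xi|=s$. For $|\xi|\le s$, the segment from $i\xi$ to $z(\xi)$ lies in $\overline\Omega_s$. We can therefore apply Cauchy's theorem in the first coordinate, the others being fixed, to the function $F(z)e^{t(z\cdot z/2-z\cdot y)}$. This gives
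\[ \frac{W(t,ty)}{g_t(ty)}=\Big(\frac t{2\pi}\Big)^{d/2}\int_{|\xi|\le s}F(z(\xi))\,e^{t(z(\xi)-y)\cdot(z(\xi)-y)/2}\,(1-i\partial_1\eta(\xi))\,d\xi.\]
For $|\xi|<\delta$ we have $z(\xi)=y+i\xi$. This region contributes $\int_{|\xi|<\delta}F(y+i\xi)g_{1/t}(\xi)d\xi$, which tends to $F(y)$ uniformly. For $\delta\le|\xi|\le s$,
\[ \re\,(z(\xi)-y)\cdot(z(\xi)-y)=(|\xi|-\delta)^2-|\xi|^2\le-\delta^2,\]
so that the remaining contribution is $O(t^{d/2}e^{-t(s-s')^2/2})$.
\end{proof}

\subsection{Supersolutions of the heat equation}

We now fill $P_nm$ almost entirely with translates of the $\rho_j$. The function $q_{j,n}$ below is the density of the locations at which the shape $\rho_j$ is used at time $n$. Property (i) expresses that what has been disclosed cannot be taken back.

\begin{Lemma}\label{super}
Let $\rho_1,\dots,\rho_k$ be given by Lemma \ref{bezout}. There exist nonnegative integrable functions $q_{j,n}$, $1\le j\le k$, $n\ge0$, with $q_{j,0}=0$, such that
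\begin{itemize}
\item[(i)] $q_{j,n+1}\ge g_1*q_{j,n}$;
\item[(ii)] $u_n:=P_nm-\sum_j\rho_j*q_{j,n}$ is a nonnegative measure, with mass $c_n>0$;
\item[(iii)] $\limsup_n\frac1n\log c_n\le-r^2/2$.
\end{itemize}
\end{Lemma}

\begin{proof}
Fix a strictly increasing sequence of positive numbers $(s_n)$ with limit $r$. In steps 1) to 4) we fix an integer $\ell\ge1$ and we write
\[ r_0<r_1<\dots<r_6\qquad\text{for}\qquad s_{6\ell}<s_{6\ell+1}<\dots<s_{6\ell+6}.\]
The meaning of ``$t$ large'' may depend on $\ell$, but not on $x$. Convolutions act on $x$.

\medskip\noindent
1) \emph{Inside the cone.} With the notations of Lemma \ref{bezout}, set
\[ w^\ell_j(t,x)=(2\pi)^{-d}\int_{|\xi|\le r_6}F_j(i\xi)\,e^{-i\xi\cdot x-t|\xi|^2/2}d\xi\ -\ e^{-r_6^2t/2}.\]
This function is real, smooth and bounded on $[0,\infty)\times\R^d$, and $(\partial_t-\frac12\Delta)w_j^\ell\ge0$. By dominated convergence, $\int_{|\xi|>r_6}e^{-t|\xi|^2/2}d\xi=o(e^{-r_6^2t/2})$. Together with the B\'ezout identity and Fourier inversion, this gives, uniformly in $x$,
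\begin{align}
P_tm-\sum_j\rho_j*w^\ell_j&=(k+o(1))\,e^{-r_6^2t/2},\label{gap}\\
w_j^{\ell+1}-w_j^\ell&=(1+o(1))\,e^{-r_6^2t/2}.\label{incr}
\end{align}
By Lemma \ref{saddle}, $w^\ell_j(t,ty)/g_t(ty)\to F_j(y)$ uniformly for $|y|\le r_5$. Hence, for $t$ large,
\begin{equation}\label{wpos}
w_j^\ell>\tfrac c2\,g_t\qquad\text{on }\{|x|\le r_5t\}.
\end{equation}

\noindent
2) \emph{A barrier.} For a constant $\kappa=\kappa_\ell>0$ to be chosen and $t\ge2\kappa$, set
\[ \gamma^\ell(t,x)=e^{\kappa r_3^2/2}g_{t-\kappa}(x),\qquad\beta(y)=e^{\kappa(r_3^2-|y|^2)/2}.\]
The ratio
\[ \frac{\gamma^\ell(t,ty)}{g_t(ty)}=\Big(\frac t{t-\kappa}\Big)^{d/2}\exp\Big(\frac{\kappa r_3^2}2-\frac{\kappa t|y|^2}{2(t-\kappa)}\Big)\]
is at most $2^{d/2}\beta(y)$, and tends to $\beta(y)$ locally uniformly. Let $\sigma$ be such that all the $\rho_j$ satisfy \eqref{subg}. Since $\rho_j*g_s(x)\le g_s(x)L_{\rho_j}(x/s)$ for all $s>0$, we also have
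\[ \rho_j*\gamma^\ell(t,ty)\le2^{d/2}e^{2\sigma^2|y|^2}\beta(y)\,g_t(ty).\]
As $r_2<r_3<r_4$, we can choose $\kappa$ so large that
\[ \beta(y)>\max_jF_j(y)\ \text{ for }|y|\le r_2,\qquad k\,2^{d/2}e^{2\sigma^2|y|^2}\beta(y)\le c\,2^{-\ell-1}\ \text{ for }|y|\ge r_4.\]
Our barrier is $h^\ell=\gamma^1+\dots+\gamma^\ell$. For $t$ large, it is a positive bounded solution of the heat equation, integrable in $x$. Since $m$ is centered, Jensen's inequality gives $P_tm\ge g_t\exp(-\frac1{2t}\int|x|^2dm)\ge g_t/2$ for $t$ large. The radius $r_4$ increases with $\ell$. Hence, for $t$ large,
\begin{align}
&h^\ell>w_j^\ell&&\text{on }\{|x|\le r_2t\},\label{hin}\\
&h^\ell\le\tfrac c2\,g_t\quad\text{and}\quad\sum_j\rho_j*h^\ell\le P_tm&&\text{on }\{|x|\ge r_4t\}.\label{hout}
\end{align}

\noindent
3) \emph{Gluing.} For $t$ large, define
\[ q_j^\ell=\min(w_j^\ell,h^\ell)\ \text{ on }\{|x|<r_5t\},\qquad q_j^\ell=h^\ell\ \text{ on }\{|x|>r_4t\}.\]
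The two definitions agree on the overlap, by \eqref{wpos} and \eqref{hout}. Thus $q_j^\ell$ is continuous and $0<q_j^\ell\le h^\ell$. We claim that, for $n$ large,
\begin{equation}\label{compar}
q_j^\ell(n+1,\cdot)\ge g_1*q_j^\ell(n,\cdot).
\end{equation}
If not, for some $\varepsilon>0$, the function
\[ q_j^\ell(t,x)-\big(P_{t-n}q_j^\ell(n,\cdot)\big)(x)+\varepsilon\big(|x|^2+(d+1)(t-n)\big)\]
attains a negative minimum on $[n,n+1]\times\R^d$, necessarily at a time $t>n$. One of the smooth functions $w_j^\ell$, $h^\ell$ is equal to $q_j^\ell$ at this point and is at least $q_j^\ell$ nearby. Substituting it for $q_j^\ell$, we obtain a smooth function with a local minimum, at which its image under $\partial_t-\frac12\Delta$ is nonpositive. But this image is at least $\varepsilon$, a contradiction.

\medskip\noindent
4) \emph{The remainder.} Let $u^\ell=P_tm-\sum_j\rho_j*q_j^\ell$. By \eqref{hout}, $u^\ell\ge0$ on $\{|x|\ge r_4t\}$.

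If $|x|\le r_4t$, then $q_j^\ell\le w_j^\ell$ on the open ball with center $x$ and radius $(r_5-r_4)t$. Both functions are bounded, and $\rho_j$ is sub-Gaussian. Therefore $\rho_j*(q_j^\ell-w_j^\ell)(t,x)\le Ce^{-c't^2}$ for some constants $C,c'>0$. By \eqref{gap}, $u^\ell(t,x)>0$ for $t$ large.

If $|x|\le r_1t$, then, by \eqref{hin}, $q_j^\ell=w_j^\ell$ on the ball with center $x$ and radius $(r_2-r_1)t$. The same argument gives $u^\ell(t,x)\le(k+1)e^{-r_6^2t/2}$ for $t$ large. Elsewhere we use $u^\ell\le P_tm$. By Lemma \ref{tails}, for $t$ large,
\begin{equation}\label{mass}
0<\int u^\ell(t,x)dx\le Ct^de^{-r_6^2t/2}+e^{(-r_1^2/2+o(1))t}\le e^{-r_0^2t/2}.
\end{equation}

\noindent
5) \emph{Opening the cone.} We check that $q_j^\ell\le q_j^{\ell+1}$ for $t$ large. Since $q_j^\ell\le h^\ell\le h^{\ell+1}$, it suffices to show that $q_j^\ell\le w_j^{\ell+1}$ for $|x|<s_{6\ell+11}t$. If $|x|<s_{6\ell+5}t$, this follows from $q_j^\ell\le w_j^\ell$ and \eqref{incr}. Otherwise $q_j^\ell=h^\ell\le\frac c2g_t<w_j^{\ell+1}$, by \eqref{hout} at rank $\ell$ and \eqref{wpos} at rank $\ell+1$.

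Choose integers $0<n_1<n_2<\cdots$ such that all the assertions above, at rank $\ell$, hold from time $n_\ell$ on. Set $q_{j,n}=0$ for $n<n_1$, and $q_{j,n}=q_j^\ell(n,\cdot)$ for $n_\ell\le n<n_{\ell+1}$. Then (i) follows from \eqref{compar} and the monotonicity in $\ell$, and (ii) follows from step 4). Finally \eqref{mass} gives (iii), because $s_{6\ell}\to r$.
\end{proof}

\subsection{Proof of the formula for the rate}

The first assertion of Theorem \ref{main} is contained in Lemma \ref{stop}. Points 2 and 1 are the two propositions below, in which $m\in\GR$ and $\SR\cap\GR\ne\emptyset$.

\begin{Proposition}\label{limsup}
For every finite $r\in(0,R]$, some $M\in\MR(m)$ satisfies \eqref{upper}.
\end{Proposition}

\begin{proof}
We assume $m$ centered and use Lemma \ref{super}. For $n\ge1$, the functions $\nu_{j,n}=q_{j,n}-g_1*q_{j,n-1}$ are nonnegative, and
\begin{equation}\label{split}
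P_1u_{n-1}=u_n+\sum_j\rho_j*\nu_{j,n}.
\end{equation}
In particular $\sum_j\int\nu_{j,n}=c_{n-1}-c_n$. Since $c_0=1$ and $c_n\to0$, there is a random variable $(N,J,A)$ with law
\[ \P(N=n,\,J=j,\,A\in da)=\nu_{j,n}(a)\,da,\]
and $\P(N>n)=c_n$. Let $B'$ be an independent Brownian motion, and set
\[ M_t=\begin{cases}c_n^{-1}P_{t-n}u_n&\text{if }n\le t<n+1\text{ and }t<N,\\[2pt]
\rho_J*\delta_{A+B'_t-B'_N}&\text{if }t\ge N.\end{cases}\]
This process is c\`adl\`ag in $\PR_1$, and $M_0=m$. Let ${\cal H}_s$ be generated by $(B'_v)_{v\le s}$ and $(N,J,A)\ind_{N\le s}$. We check that $\E[M_t\,|\,{\cal H}_s]=P_{t-s}M_s$. By the tower property, it is enough to consider $n-1\le s<t\le n$.
\begin{itemize}
\item On $\{N\le s\}$, $M_t$ is the translate of $M_s$ by the independent increment $B'_t-B'_s$.
\item On $\{N>s\}$, if $t<n$, we have $M_t=P_{t-s}M_s$.
\item On $\{N>s\}$, if $t=n$, the conditional expectation is $c_{n-1}^{-1}(u_n+\sum_j\rho_j*\nu_{j,n})$. By \eqref{split}, this is $P_{n-s}M_s$.
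\end{itemize}
Hence $M\in\MR(m)$. As $M_s\in\SR$ for all $s\ge N$, the probability in \eqref{upper} is at most $c_{\lfloor t\rfloor}$, and we conclude by (iii).
\end{proof}

\begin{Remark}{\rm
In terms of the game, player 1 draws at each integer time the lottery, depending on $B_n$, which realizes the splitting \eqref{split}. Either he keeps silent, or he announces a shape $J$ and a location $A$. After this announcement he discloses the increments of $B$.}
\end{Remark}

\begin{Proposition}\label{liminf}
Every $M\in\MR(m)$ satisfies \eqref{lower}. If $m=\delta_0$ and $R<\infty$, then $\P(\tau>t)\ge e^{-R^2t/2}$ for all $t\ge0$.
\end{Proposition}

\begin{proof}
Let $z=a+ib$ be an obstruction, with associated function $\psi(x)=Q(x)e^{z\cdot x}$. Applying $Q(\partial)$ to $\zeta\mapsto L_m(\zeta)e^{t\zeta\cdot\zeta/2}$, we see that $(P_tm)(\psi)$ is the product of $e^{tz\cdot z/2}$ by a polynomial in $t$. This polynomial takes the value $m(\psi)\ne0$ at $t=0$. Thus, for some $c>0$ and $t$ large,
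\begin{equation}\label{signal}
|(P_tm)(\psi)|\ge c\,e^{(|a|^2-|b|^2)t/2}.
\end{equation}
On $\{\tau\le t\}$, the measure $P_{t-\tau}M_\tau$ is a mixture of translates of $M_\tau\in\SR\cap\GR$, so that it gives integral zero to $\psi$. By \eqref{balance}, $(P_tm)(\psi)$ is then the integral of $\psi$ against the measure $\E[\ind_{\tau>t}M_t]$. This measure is dominated by $P_tm$ and has mass $\P(\tau>t)$. For conjugate exponents $p,p'\in(1,\infty)$, H\"older's inequality yields
\begin{equation}\label{holder}
|(P_tm)(\psi)|\le(P_tm)(|\psi|^p)^{1/p}\ \P(\tau>t)^{1/p'}.
\end{equation}
By Lemma \ref{tails}, $(P_tm)(|\psi|^p)\le e^{(p^2|a|^2/2+o(1))t}$. Using \eqref{signal} and $p'(p-1)=p$, we get
\[ \P(\tau>t)\ge\exp\Big(-\frac t2\big(p|a|^2+p'|b|^2+o(1)\big)\Big).\]
The infimum of $p|a|^2+p'|b|^2$ over $p$ is $(|a|+|b|)^2=\|z\|^2$. Taking then the infimum over $z$ proves \eqref{lower}.

If $m=\delta_0$, Remark \ref{zeros} allows us to take $Q=1$. Then $|(P_tm)(\psi)|=e^{(|a|^2-|b|^2)t/2}$ and $(P_tm)(|\psi|^p)=e^{p^2|a|^2t/2}$, so that \eqref{holder} gives the same bound for all $t$, without the term $o(1)$.
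\end{proof}

\subsection{Examples}

A compact set $K\subset\R^d$ of positive volume has the \emph{Pompeiu property} if $0$ is the only continuous function whose integral vanishes on all the images of $K$ under rigid motions.

\begin{Proposition}\label{examples}\
\begin{enumerate}
\item If $\SR$ is the set of translates of a law $\rho\in\GR$, then $R(\delta_0,\SR)=\infty$ if and only if $\rho$ is Gaussian (possibly degenerate).
\item Let $d\ge2$, and let $\SR$ be the set of uniform laws on the images of $K$ under rigid motions. Then $R(\delta_0,\SR)=\infty$ if and only if $K$ has the Pompeiu property.
\end{enumerate}
\end{Proposition}

\begin{proof}
1. The Laplace transform of a Gaussian law has no zero. Conversely, suppose that $L_\rho$ has no zero. For $y\in\R^d$, the function $\zeta\mapsto L_\rho(\zeta y)$ is entire, of order at most $2$ and zero-free. By Hadamard's theorem it is the exponential of a polynomial of degree at most $2$. Thus all one-dimensional projections of $\rho$ are Gaussian.

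2. Let $Z$ be the space of complex continuous functions with integral zero on all the images of $K$. Brown, Schreiber and Taylor \cite{BST} proved that, for $d\geq2$, every closed subspace of $C(\R^d)$ invariant under translations and rotations is the closed span of the functions $Q(x)e^{z\cdot x}$ which it contains. So $Z\ne\{0\}$ if and only if $Z$ contains such a function with $Q\ne0$. By Remark \ref{zeros}, this happens if and only if the $L_\rho$, $\rho\in\SR$, have a common zero.
\end{proof}

\begin{Remarks}{\rm In the first three items, $m=\delta_0$.
\begin{enumerate}
\item Let $d=1$ and let $\SR$ be the set of translates of $\rho=(\delta_0+e^{-v}\delta_1)/(1+e^{-v})$. The zeros of $L_\rho$ are $v+(2n+1)i\pi$, $n\in\mathbb Z$, and the optimal rate is $\frac12(\pi+|v|)^2$. One can also reach $\SR$ by announcing the exit time of $B_t-vt$ from $(-\frac12,\frac12)$, as Girsanov's formula shows. The rate is then $\frac12(\pi^2+v^2)$, which is optimal only for $v=0$.

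\item For uniform laws on balls of radius one, the zeros are the solutions of $z\cdot z=-\lambda^2$, where $\lambda$ is a positive zero of the Bessel function $J_{d/2}$. Hence $R$ is the first of these numbers $\lambda$. For uniform laws on translates of the unit square, $R=2\pi$. If the square may also rotate, then $R=\infty$, since polygons have the Pompeiu property \cite{BST}.

\item Let $d=1$ and let $\SR$ consist of the uniform laws on intervals of length $1$ or $\alpha>0$. If $\alpha$ is rational with denominator $n$ in lowest terms, the optimal rate is $2\pi^2n^2$. If $\alpha$ is irrational, $R=\infty$. This does not imply that $\tau$ can be bounded. Indeed, if $\tau\le T$, then \eqref{balance} applied to $e^{2i\pi nx}$ gives $e^{-2\pi^2n^2T}\le|\sin(\pi n\alpha)|/(\pi n\alpha)$ for all $n\ge1$. For irrationals which are sufficiently well approximated by rationals, this fails whatever $T$.

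\item The polynomials are needed in Definition \ref{defR}. Let $m$ be uniform on $[0,1]$ and let $\SR$ be the set of translates of $\rho=m*m$. Then $L_m$ and $L_\rho$ have the same zeros, but $2i\pi$ is an obstruction, with $Q(x)=x$. Thus $R=2\pi$.
\end{enumerate}}
\end{Remarks}

\section{Long time behaviour of the value function}\label{game}

We return to the function $V_T$ defined by \eqref{value}, for a Hamiltonian of the form
\[ H(t,\mu)=e^{\theta t}G(\mu),\]
where $\theta\ge0$ and $G$ is bounded and continuous on $\PR_1$. Here is a first consequence of Theorem \ref{main}.

\begin{Proposition}\label{ergodic}
Suppose that $\theta=0$ and that $G$ is translation invariant. Then $V_T(m)/T\to\inf G$ as $T\to\infty$, uniformly in $m\in\PR_2$. If the infimum of $G$ is attained at a sub-Gaussian law, then $V_T(m)-T\inf G$ is bounded in $(T,m)$.
\end{Proposition}

\begin{proof}
Let $\rho\in\GR$. Theorem \ref{main}, applied to the set $\SR$ of its translates, provides $M\in\MR(\delta_0)$ such that $C_\rho:=\int_0^\infty\P(M_t\notin\SR)dt$ is finite. If $X$ has law $m$ and is independent of $M$, then $(M_t*\delta_X)$ belongs to $\MR(m)$. Hence
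\[ T\inf G\le V_T(m)\le TG(\rho)+2\|G\|_\infty C_\rho.\]
Both assertions follow, since $\GR$ is dense in $\PR_1$.
\end{proof}

For $\theta>0$, we must take into account that player 1 may approach the target without entering it. We shall see that this does not improve the rate. Given a target $\SR$, let $\Lambda$ be the set of $1$-Lipschitz functions $\varphi:\R^d\to[-1,1]$ such that $\rho(\varphi)\le0$ for all $\rho\in\SR$, and set
\[ D(\mu)=\sup_{\varphi\in\Lambda}\mu(\varphi).\]
This is the best expected gain, under $\mu$, of a bet which is favorable under no law of $\SR$. Clearly $0\le D\le\min(1,d_1(\cdot,\SR))$. Our assumptions are the following:
\begin{itemize}
\item[(A1)] For some $c_0>0$, $\ \sup_{\rho\in\SR}\int e^{c_0|x-\bar\rho|^2}\rho(dx)<\infty$.
\item[(A2)] $G=0$ on $\SR$, and $G\ge c_1D$ for some $c_1>0$.
\end{itemize}
All the targets in the above examples satisfy (A1). The function $G=\min(1,d_1(\cdot,\SR))$ satisfies (A2).

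\begin{Theorem}\label{growth}
Let $m\in\GR$, assume (A1) and (A2), and set $R=R(m,\SR)$. If $\theta<R^2/2$, then $\sup_TV_T(m)<\infty$. If $\theta>R^2/2$, then
\[ \lim_{T\to\infty}\frac1T\log V_T(m)=\theta-\frac{R^2}2.\]
\end{Theorem}

\begin{Remark}{\rm
Every target satisfying (A1) is the zero set of the Hamiltonian of a game which fulfills both (A2) and the assumptions of \cite{GR}. To see this, set
\[ \langle\mu,\mu'\rangle=\iint g_1(x-y)\mu(dx)\mu'(dy),\qquad e_\mu(x)=\langle\mu,\mu\rangle-2g_1*\mu(x).\]
Take as action sets of players 1 and 2 the closures, for locally uniform convergence, of $\{e_\rho:\rho\in\SR\}$ and $\{\varphi-e_\mu:\varphi\in\Lambda,\ \mu\in\PR_1\}$. They are compact by Ascoli's theorem. Thus player 1 names a law in the target, while player 2 makes a forecast and a bet.

The cost $f(t,x,u,v)=e^{\theta t}(u(x)+v(x))$ is continuous and, for $t\le T$, bounded and uniformly Lipschitz in $(t,x)$. It is separated in $(u,v)$, so that Isaacs' condition holds. From $\mu(e_\rho)=\langle\mu-\rho,\mu-\rho\rangle-\langle\mu,\mu\rangle$ we obtain
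\[ G(\mu)=D(\mu)+\inf_{\rho\in\SR}\langle\mu-\rho,\mu-\rho\rangle,\]
which satisfies (A2). If $G(\mu)=0$, then $\mu$ is a weak limit of elements of $\SR$. By (A1) the convergence holds for $d_1$, and $\mu\in\SR$. By \cite[Theorem 3.4]{GR}, $V_T(m)$ is the limit of the values of the corresponding discrete time games.}
\end{Remark}

The proof of Theorem \ref{growth} relies on a truncated version of the argument of Proposition \ref{liminf}.

\begin{Lemma}\label{bet}
If $m\in\GR$ and (A1) holds, then $\liminf_{t\to\infty}\frac1t\log D(P_tm)\ge-R^2/2$.
\end{Lemma}

\begin{proof}
Let $z=a+ib$ be an obstruction, with associated function $\psi$, and set $s=\|z\|$. Note that
\[ \tfrac12(|a|^2-|b|^2)=|a|s-\tfrac12s^2,\]
and that $r\mapsto|a|r-r^2/2$ is strictly decreasing on $[s,\infty)$. We can thus choose $s<r_1<r_2<r_3$, with $r_3$ arbitrarily close to $s$, such that
\begin{equation}\label{radii}
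|a|r_3-\tfrac12r_1^2<|a|s-\tfrac12s^2.
\end{equation}
Define the cutoff functions
\[ \chi_t(x)=\min\big(1,(r_3t-|x|)^+\big),\qquad\eta_t(x)=\min\big(1,(|x|-r_1t)^+\big).\]
For a suitable $C\ge1$ and all $t\ge1$, the supremum norm and the Lipschitz constant of $\chi_t\psi$ are at most $K_t=Ct^Ce^{|a|r_3t}$.

Let $\rho\in\SR$. By (A1), $\rho\in\GR$, and the following two estimates hold for $t$ large, uniformly in $\rho$. If $|\bar\rho|\le r_2t$, then, since $\rho(\psi)=0$,
\[ |\rho(\chi_t\psi)|=|\rho((1-\chi_t)\psi)|\le\rho(|\psi|^2)^{1/2}\,\rho\big(|x-\bar\rho|\ge(r_3-r_2)t-1\big)^{1/2}\le e^{-c't^2}\]
for some $c'>0$, because the first factor grows at most exponentially in $t$. If $|\bar\rho|>r_2t$, then $\rho(\eta_t)\ge\frac12$, and so $|\rho(\chi_t\psi)|\le2K_t\,\rho(\eta_t)$.

Choose $\omega_t\in\C$ of modulus one such that $\omega_t(P_tm)(\psi)\ge0$, and set
\[ \varphi_t=\re(\omega_t\chi_t\psi)-2K_t\eta_t-e^{-c't^2}.\]
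We have shown that $\rho(\varphi_t)\le0$ for all $\rho\in\SR$. Hence $\varphi_t/(4K_t)\in\Lambda$ and, for $t$ large,
\[ 4K_tD(P_tm)\ge|(P_tm)(\psi)|-\int_{|x|>r_1t}(|\psi|+2K_t)\,dP_tm-e^{-c't^2}.\]
By Lemma \ref{tails}, the integral is at most $e^{(|a|r_3-r_1^2/2+o(1))t}$. By \eqref{signal} and \eqref{radii}, the last two terms are negligible with respect to the first. It follows that
\[ \liminf_{t\to\infty}\frac1t\log D(P_tm)\ge-\frac{s^2}2-|a|(r_3-s).\]
We conclude by letting $r_3$ tend to $s$ and optimizing over the obstruction $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
For a finite $r\in(0,R]$, let $M$ be given by point 2 of Theorem \ref{main}. Since $G$ vanishes on $\SR$,
\[ V_T(m)\le\|G\|_\infty\int_0^Te^{\theta t}\,\P(M_t\notin\SR)\,dt,\qquad\text{with}\quad\P(M_t\notin\SR)\le e^{(-r^2/2+o(1))t}.\]
If $\theta<R^2/2$, we choose $r$ such that $\theta<r^2/2$, and the integral is bounded in $T$. If $\theta>R^2/2$, we choose $r=R$, and we get $\limsup_T\frac1T\log V_T(m)\le\theta-R^2/2$.

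Conversely, let $M\in\MR(m)$. Since $\E[M_t]=P_tm$ and $D$ is a supremum of linear functionals, $\E[D(M_t)]\ge D(P_tm)$. By (A2),
\[ V_T(m)\ge c_1\int_0^Te^{\theta t}D(P_tm)\,dt,\]
and Lemma \ref{bet} gives $\liminf_T\frac1T\log V_T(m)\ge\theta-R^2/2$.
\end{proof}

\end{document}
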